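# Minimax rates for decorated graphons: general edge attributes, sparse networks and edge densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the edge distributions of a Hölder decorated graphon in Wasserstein distance. The upper and lower bounds match for every compact metric space of decorations, from bounded degrees to dense networks, with constants that do not depend on the space. One estimator without tuning parameters attains the rate. For dense networks with weights in $[0,1]$ and smoothness $\alpha$, the rate is $n^{-\alpha/(\alpha+1)}+\sqrt{\log(n)/n}$. This improves the bound $n^{-2\alpha/(4\alpha+3)}$ of Dufour and Olhede. We also find the minimax rates, logarithms included, for Lipschitz edge densities in squared $L_2$ loss. Under total variation smoothness they have an elbow at $\alpha=2/3$. Thus the gap between finite and continuous decorations, whose nature was left open, disappears in Wasserstein loss on $[0,1]$ and persists in density loss.

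**Keywords:** decorated graph, graphon, minimax rate, Wasserstein distance, sparse network, weighted network.

## 1 Introduction

Network data often record a duration, a vector of measurements or a set of layers for each pair of nodes. The decorated graphons of Lovász and Szegedy [20] model such data by assigning a probability distribution to each pair of latent positions. For binary edges, the optimal mean squared error is known from Gao et al. [13] and Klopp et al. [15]. This paper asks how much harder it is to estimate a whole distribution on each edge.

Dufour and Olhede [10] gave the first rates for this problem. Their Theorem 4.1 treats weights in $[0,1]$ and graphons that are $\alpha$-Hölder in Wasserstein distance. It states an average Wasserstein error of order $n^{-2\alpha/(4\alpha+3)}$, and a squared $L_2$ error of order $n^{-4\alpha/(4\alpha+3)}$ for Lipschitz densities. They ask whether the loss relative to finite decorations is intrinsic. Their later paper [11, Theorem 3.2] bounds the least-squares error for edge parameters in a Hilbert space. Applied to distribution functions, which are $(\alpha/2)$-Hölder in $L_2$, it gives the Wasserstein rate $n^{-\alpha/(\alpha+2)}$. At $\alpha=1$, the two Wasserstein bounds are $n^{-2/7}$ and $n^{-1/3}$. We show that the correct order is $\sqrt{\log(n)/n}$.

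More is known when the covariates are observed. Dombry et al. [7] and Park et al. [22] obtain minimax Wasserstein rates for conditional laws on the line and on cubes. The rates in [22] balance a localization bias against the error of estimating one distribution, as does our nonparametric term. Li et al. [19] study conditional densities under total variation smoothness in $L_1$ loss. In a network the positions are latent, so the groups of edges to be pooled must also be learned.

### 1.1 Summary of contributions

- **The rate on every decoration space.** Theorem 3.2 expresses the minimax risk through the convergence rate of empirical measures on the space. It includes the sparse regime, which [10] lists as open.
- **An adaptive estimator.** Our estimator satisfies a Wasserstein oracle inequality (Theorem 3.1). It uses neither the smoothness nor the sparsity level.
- **Sharp density rates.** Theorem 4.1 covers both Wasserstein and total variation smoothness. Under the first, the density exponent of [10] cannot hold uniformly when $\alpha<1$. Under the second, it improves for every $\alpha$.

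Section 2 sets up the model. Sections 3 and 4 treat distributions and densities, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background: Decorated Graphs and Graphons

Let $(\mathcal K,d)$ be a compact metric space of diameter $1$. A point $0_{\mathcal K}$ stands for an absent edge, and $\delta_0$ is the unit mass there. A decorated graphon is a symmetric measurable map $W$ from $[0,1]^2$ to the set $\mathcal P(\mathcal K)$ of probability measures. Let $E$ be the set of the $N=\binom n2$ pairs of nodes. Given unobserved independent uniform variables $\xi_1,\dots,\xi_n$, we observe independent decorations

$$A_{ij}\sim\theta_{ij}:=(1-\rho)\delta_0+\rho W(\xi_i,\xi_j),\qquad \{i,j\}\in E. \tag{1}$$

Throughout, $2/n\le\rho\le1$. The model of [10] has $\rho=1$.

### 2.1 Wasserstein Distance and Empirical Measures

Let $\mathcal F$ be the set of $1$-Lipschitz functions vanishing at $0_{\mathcal K}$. On finite signed measures, define the seminorm $\|\nu\|=\max_{\varphi\in\mathcal F}\int\varphi\,d\nu$. Then $\|\delta_0\|=0$, and $\mathcal W_1(\mu,\nu)=\|\mu-\nu\|$ by Kantorovich duality.

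The decoration space enters our rates only through

$$\kappa(t)=\sup_{\mu\in\mathcal P(\mathcal K)}\mathbb E\,\mathcal W_1(\mu_{\lceil t\rceil},\mu),\qquad t>0,$$

where $\mu_m$ is the empirical measure of $m$ independent draws from $\mu$.

### 2.2 Estimation Objective

We estimate the array $\theta$ under the loss

$$\ell(\hat\theta,\theta)=\frac1N\sum_{e\in E}\mathcal W_1(\hat\theta_e,\theta_e).$$

This is the loss of [10, Theorem 4.1] without the diagonal. Estimators may be randomized.

**Assumption 1.** For some $\alpha\in(0,1]$ and $M>0$, the graphon lies in the class $\mathcal H(\alpha,M)$ defined by

$$\mathcal W_1\big(W(x,y),W(x',y')\big)\le M\Delta^\alpha,\qquad \Delta=|x-x'|+|y-y'|.$$

## 3 Inference of Compactly Decorated Graphons

### 3.1 Construction of the Estimator

We compute network histograms [21] on half of the pairs and choose among them on the other half. The selection rule is a penalized minimum-distance rule in the manner of Yatracos [23] and Devroye and Lugosi [6]. Tests based on Lipschitz functions were developed for Wasserstein loss by Baraud [2].

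A *labelling* is an element $z$ of the disjoint union of the sets $[k]^n$, $1\le k\le n$. Its weight is $\lambda_z=n\log(2k)$, so that $\sum_z\exp(-\lambda_z)=n2^{-n}\le1$. A labelling divides $E$ into at most $k^2$ *cells*, according to the unordered pair $\{z_i,z_j\}$. Let $T$ be the number of pairs with $A_e\ne0_{\mathcal K}$, and put $p(x)=2\sqrt{Tx}+3x$.

1. Assign each pair to $E_1$ or $E_2$ by an independent fair coin.
2. For each $z$, each of its cells $c$ and each $e\in c$, form the signed measure
$$q^z_e=\delta_0+\frac2{|c|}\sum_{e'\in c\cap E_1}(\delta_{A_{e'}}-\delta_0).$$
3. Choose $\varphi^{z,z'}_e\in\mathcal F$ attaining $\|q_e^z-q_e^{z'}\|$, with $\varphi_e^{z',z}=-\varphi_e^{z,z'}$. Set
$$\Gamma(z,z')=\sum_{e\in E_2}\Big\{\int\varphi_e^{z,z'}dq_e^z-\varphi_e^{z,z'}(A_e)\Big\}.$$
4. Let $\hat z$ minimize
$$\operatorname{crit}(z)=\max_{z'}\{\Gamma(z,z')-p(\lambda_{z'})\}+p(\lambda_z).$$
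For $e\in E_2$, let $\hat\theta_e$ be a probability measure nearest to $q_e^{\hat z}$ in $\|\cdot\|$.
5. Exchange the roles of $E_1$ and $E_2$ to define $\hat\theta_e$ on $E_1$.

All choices can be made measurably, because $\mathcal F$ and $\mathcal P(\mathcal K)$ are compact.

### 3.2 Properties of the Estimator

Write $\bar\theta^z_e$ for the average of $\theta$ over the cell of $z$ containing $e$. The first result needs no smoothness.

**Theorem 3.1.** *Let the $A_e$ be independent, with arbitrary laws $\theta_e$ such that $\theta_e(\mathcal K\setminus\{0_{\mathcal K}\})\le\rho$. Fix $k\le n$, $z\in[k]^n$ and $u\ge1$, and put $v=(n\log(2k)+u)/n^2$. With probability at least $1-6\exp(-u)$,*

$$\ell(\hat\theta,\theta)\le C\Big\{\ell(\bar\theta^z,\theta)+\rho\,\kappa(\rho n^2/k^2)+\sqrt{\rho v}+v\Big\},$$

*where $C$ is an absolute constant.*

The first two terms are the bias and the sampling error for known labels. The last two are the price of learning the labels, and they do not depend on $\mathcal K$. For Hölder graphons, define

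$$\psi_n=\min_{1\le k\le n}\big\{k^{-\alpha}+\kappa(\rho n^2/k^2)\big\},\qquad \Psi_n=\psi_n+\sqrt{\frac{\log(n\rho)}{n\rho}}.$$

**Theorem 3.2.** *There are $c,C>0$, depending only on $\alpha$ and $M$, such that for every $\mathcal K$, every $n\ge2$ and every $\rho\in[2/n,1]$,*

$$c\rho\Psi_n\le\inf_{\tilde\theta}\sup_{W\in\mathcal H(\alpha,M)}\mathbb E\,\ell(\tilde\theta,\theta)\le\sup_{W\in\mathcal H(\alpha,M)}\mathbb E\,\ell(\hat\theta,\theta)\le C\rho\Psi_n.$$

*Moreover, for each $C'>0$ there is $C_1=C_1(C',\alpha,M)$ such that, for every $W\in\mathcal H(\alpha,M)$, we have $\ell(\hat\theta,\theta)\le C_1\rho\Psi_n$ with probability at least $1-\exp(-C'n)$.*

The space may change with $n$, as it does for a multiplex network with a growing number of layers.

The order of $\kappa$ is classical in the usual examples. For cubes it is given by [1, 3, 9]. For $L$ labels at mutual distance $1$, $\mathcal W_1$ is the total variation distance. There the upper bound on $\kappa$ is Cauchy–Schwarz, and the uniform law attains its order. Balancing the two terms of $\psi_n$ gives the following table, in which $t=\rho n^2$ and cubes are rescaled to diameter $1$.

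| Decorations | Order of $\kappa(m)$ | Order of $\psi_n$ |
|---|---|---|
| $[0,1]$ | $m^{-1/2}$ | $t^{-\alpha/(2\alpha+2)}$ |
| $[0,1]^2$ | $(\log(2m)/m)^{1/2}$ | $(\log(t)/t)^{\alpha/(2\alpha+2)}$ |
| $[0,1]^r$, fixed $r\ge3$ | $m^{-1/r}$ | $t^{-\alpha/(r\alpha+2)}$ |
| $L\ge2$ labels | $\min(1,L/m)^{1/2}$ | $\min(1,L/t)^{\alpha/(2\alpha+2)}$ |

The first row contains the setting of [10, Theorem 4.1].

**Corollary 3.3.** *For $\mathcal K=[0,1]$ and $\rho=1$, the minimax Wasserstein risk has order $n^{-\alpha/(\alpha+1)}$ if $\alpha<1$, and order $\sqrt{\log(n)/n}$ if $\alpha=1$.*

This is the square root of the binary mean squared rate of [13]. The full law of a real weight can therefore be estimated as fast as a single edge probability. The last row shows that consistency in total variation, relative to $\rho$, is possible exactly when $n\rho\to\infty$ and $L=o(\rho n^2)$.

## 4 Inference of Edge Densities

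Now let $\mathcal K=[0,1]$, $0_{\mathcal K}=0$ and $\rho=1$.

**Assumption 2.** For some $B>0$, each $W(x,y)$ is the sum of an atom at $0$, possibly of mass zero, and a measure with a $B$-Lipschitz density $f_{x,y}$.

Let $\mathcal D_{\mathcal W}$ be the class satisfying Assumptions 1 and 2. Let $\mathcal D_{\rm TV}$ be the class obtained when the total variation norm replaces $\mathcal W_1$ in Assumption 1. This second condition is the continuous version of the $\ell_1$ smoothness used in [10] for finite decorations. The loss is

$$\ell_2(\hat f,f)=\frac1N\sum_{i<j}\|\hat f_{ij}-f_{\xi_i,\xi_j}\|_2^2.$$

Define $r_n$ as follows.

| Class | $r_n$ |
|---|---|
| $\mathcal D_{\mathcal W}$ | $n^{-4\alpha/(3\alpha+4)}$ |
| $\mathcal D_{\rm TV}$, $\alpha>2/3$ | $n^{-4\alpha/(3\alpha+2)}$ |
| $\mathcal D_{\rm TV}$, $\alpha=2/3$ | $n^{-2/3}(\log n)^{4/3}$ |
| $\mathcal D_{\rm TV}$, $\alpha<2/3$ | $(\log(n)/n^2)^{3\alpha/(3\alpha+4)}$ |

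### 4.1 Constructing the Estimator

Lemma C.2, with $\epsilon=\sqrt{r_n}$, provides an integer $K$ and a finite family $\mathcal G$ of arrays $(g_{ab})_{a,b\le K}$ of functions. Let $(\hat g,\hat z)$ minimize

$$\sum_{i<j}\Big\{\|g_{z_iz_j}\|_2^2-2g_{z_iz_j}(A_{ij})\mathbf 1\{A_{ij}>0\}\Big\} \tag{2}$$

over $\mathcal G\times[K]^n$, and set $\hat f_{ij}=\hat g_{\hat z_i\hat z_j}$.

### 4.2 Properties of the Estimator

**Theorem 4.1.** *Let $\mathcal D$ be $\mathcal D_{\mathcal W}$ or $\mathcal D_{\rm TV}$. There are $c,C,n_0>0$, depending only on $\alpha,M,B$, such that for $n\ge n_0$,*

$$cr_n\le\inf_{\tilde f}\sup_{W\in\mathcal D}\mathbb E\,\ell_2(\tilde f,f)\le\sup_{W\in\mathcal D}\mathbb E\,\ell_2(\hat f,f)\le Cr_n.$$

*For each $C'>0$, we also have $\ell_2(\hat f,f)\le C_1r_n$ with probability at least $1-\exp(-C'n)$, where $C_1=C_1(C',\alpha,M,B)$.*

All four rates are polynomially slower than the finite-decoration rate $n^{-2\alpha/(\alpha+1)}+\log(n)/n$. In density loss, a gap is therefore unavoidable.

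The elbow reflects a change in the hardest alternatives. For $\alpha>2/3$, they oscillate across the whole range of weights. For $\alpha<2/3$, they have one narrow bump per cell, at an unknown location. Similar dense and sparse zones are familiar for Besov classes [8, 14].

**Remark.** On $\mathcal D_{\rm TV}$, the rate $r_n$ is polynomially faster than the rate $n^{-4\alpha/(4\alpha+3)}$ of [10]. On $\mathcal D_{\mathcal W}$ the two agree at $\alpha=1$, but for $\alpha<1$ our lower bound excludes the rate of [10] as a uniform bound. The argument in [10] uses a Hölder constant for the binned graphon that does not depend on the number of bins. Total variation smoothness provides such a constant, whereas Wasserstein smoothness does not. Our proofs do not use that step.

## 5 Discussion

The Wasserstein risk separates into a distribution estimation term, determined by $\kappa$, and a clustering term that is the same for all decoration spaces. In density loss, the rate also depends on the metric in which the graphon is smooth.

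Three limitations remain. Both estimators search over all labellings, and we make no claim about polynomial-time computation. The density estimator requires $\alpha$, $M$ and $B$, and is analysed only for dense networks. Finally, our results concern the array of edge laws. We do not determine the rate for recovering $W$ up to rearrangement.

## Appendix A. Proof of the Main Theorem: Wasserstein Loss

### A.1 Notation and Auxiliary Results

Constants in $\lesssim$ and $\asymp$ depend at most on $\alpha$ and $M$, and in Appendix C also on $B$. In Lemma A.1 and Appendix B they are absolute. The variables $\sigma_l$ are independent uniform signs.

Besides standard concentration and symmetrization inequalities [18], we use two facts.

- **Khinchin–Kahane [17].** In any normed space, $\mathbb E\|\sum\sigma_lv_l\|^2\le2(\mathbb E\|\sum\sigma_lv_l\|)^2$.
- **Fano.** Suppose that $q\ge4$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log q$, and that their parameters are pairwise at distance at least $s$. Under the uniform prior, every estimator has error at least $s/2$ with probability at least $1/4$.

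Define $R(0)=0$ and

$$R(m)=\max_{x_1,\dots,x_m\in\mathcal K}\mathbb E\Big\|\sum_{l=1}^m\sigma_l\delta_{x_l}\Big\|.$$

**Lemma A.1.** *The function $\kappa$ is nonincreasing, and $\kappa(t)\ge1/2$ for $t\le1$. The function $R$ is nondecreasing. For integers $m\ge1$ and $m'\ge0$,*

$$\kappa(m)\gtrsim m^{-1/2},\qquad R(m)\le m,\qquad R(m')\le(1+m'/m)R(m),\qquad R(m)\asymp m\kappa(m).$$

*Proof.* An empirical measure is the average of its leave-one-out versions, so convexity shows that $\kappa$ is nonincreasing. The uniform law on two points at distance $1$ gives both lower bounds on $\kappa$. Jensen's inequality shows that $R$ is nondecreasing. The triangle inequality gives $R(m)\le m$ and subadditivity, hence the bound on $R(m')$. Symmetrization gives $m\kappa(m)\le2R(m)$.

For the converse, take $x_1,\dots,x_m$ attaining $R(m)$. Let $I_1,\dots,I_m$ be independent and uniform on $[m]$, let $J$ be their set of values, and let $\mu$ be the law of $x_{I_1}$. Each index lies in $J$ with the same probability, which is at least $1/2$. Apply Jensen's inequality first to discard repetitions and then to average over $J$:

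$$\mathbb E\Big\|\sum_l\sigma_l\delta_{x_{I_l}}\Big\|\ge\mathbb E\Big\|\sum_{i\in J}\sigma_i\delta_{x_i}\Big\|\ge\frac{R(m)}2.$$

By desymmetrization, the left side is at most

$$\mathbb E\Big\|\sum_l\sigma_l(\delta_{x_{I_l}}-\mu)\Big\|+\sqrt m\le2m\kappa(m)+\sqrt m\lesssim m\kappa(m).\qquad∎$$

At resolution $k$, *block* $a$ is the interval $((a-1)/k,a/k]$, and its *core* is its middle half. Put $\chi(s)=\min\{1,4s,4(1-s)\}_+$ and $\chi_a^k(x)=\chi(kx-a+1)$. This function equals $1$ on the core and vanishes outside the block. The *cells at resolution $k$* are the cells of the labelling $z_i=\lceil k\xi_i\rceil$.

**Lemma A.2.** *(a) Let $v_{ab}$ be vectors of norm at most $\delta$ in a normed space, and let $V(x,y)=\sum_{a,b}\chi^k_a(x)\chi^k_b(y)v_{ab}$. Then*

$$\|V(x,y)-V(x',y')\|\le\delta\min(2,4k\Delta)\le4\delta k^\alpha\Delta^\alpha.$$

*(b) Let $k\le n$. Given $\xi_i,\xi_j$, the cell of $\{i,j\}$ at resolution $k$ has expected size at most $4n^2/k^2$.*

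*Proof.* At most one term of $V$ is nonzero at any point. So $V$ is continuous, bounded by $\delta$, and $4k\delta$-Lipschitz on each grid square. This gives (a). The expectation in (b) is at most $1+2n/k+n^2/k^2$. ∎

### A.2 Upper Bounds in Theorem 3.2

Let $k$ be the smaller of $\lceil(n\rho)^{1/(2\alpha)}\rceil$ and a minimizer in the definition of $\psi_n$. Since $\kappa$ is nonincreasing,

$$k^{-\alpha}+\kappa(\rho n^2/k^2)\le\psi_n+(n\rho)^{-1/2},\qquad\log(2k)\lesssim\log(n\rho).$$

Condition on $\xi$ and take $z_i=\lceil k\xi_i\rceil$. Assumption 1 and convexity give $\ell(\bar\theta^z,\theta)\le2M\rho k^{-\alpha}$.

Apply Theorem 3.1, proved in Appendix B, with $u=sn$ and $s\ge1$. Then $v\lesssim s\log(n\rho)/n$. As $\log(n\rho)\le n\rho$, we obtain

$$\mathbb P\{\ell(\hat\theta,\theta)>Cs\rho\Psi_n\}\le6\exp(-sn),\qquad s\ge1.$$

Taking $s=C'+1$ gives the probability bound. Integrating over $s$ gives the bound in expectation. ∎

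### A.3 Lower Bound: The Nonparametric Term

The idea is that signs which are never sampled cannot be estimated, as in the no-free-lunch bounds of learning theory [5]. Rademacher sums are also used in [4] to bound empirical Wasserstein errors from below.

**The prior.** Fix $k\le n$. Put $m=8\lceil\rho n^2/k^2\rceil$ and $R=R(m)$, attained at $x_1,\dots,x_m$. Lemma A.1 gives $R/m\gtrsim\kappa(\rho n^2/k^2)$. Define

$$\bar\mu=\frac1{2m}\sum_l(\delta_{x_l}+\delta_0),\qquad S(\sigma)=\sum_l\sigma_l(\delta_{x_l}-\delta_0),\qquad S^\circ=S\,\mathbf 1\{\|S\|\le128R\}.$$

Draw independent sign vectors $\sigma^{ab}=\sigma^{ba}$ for $a\le b$, and set

$$W(x,y)=\bar\mu+\frac\eta{2m}\sum_{a,b}\chi_a^k(x)\chi_b^k(y)S^\circ(\sigma^{ab}),\qquad\eta=\min\Big\{1,\frac{Mk^{-\alpha}m}{256R}\Big\}.$$

The values of $W$ are probability measures, and $W\in\mathcal H(\alpha,M)$ by Lemma A.2(a).

**Reduction to one cell.** Fix an estimator $\tilde\theta$ and a pair $e=\{i,j\}$. With probability $1/4$, both $\xi_i$ and $\xi_j$ lie in cores. Condition on such values, in blocks $a$ and $b$, and write $\sigma=\sigma^{ab}$. Then

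$$\theta_e=\nu+\frac{\rho\eta}{2m}S^\circ(\sigma),\qquad\nu=(1-\rho)\delta_0+\rho\bar\mu.$$

Put $\tilde S=2m(\tilde\theta_e-\nu)/(\rho\eta)$. We claim that, conditionally,

$$\mathbb P\{\|\tilde S-S^\circ(\sigma)\|\ge R/4\}\ge1/128. \tag{3}$$

Let $\mathbb Q$ be the joint law obtained by using $S(\sigma)$ instead of $S^\circ(\sigma)$ in this one cell. The two joint laws agree on $\{\|S(\sigma)\|\le128R\}$. By Markov's inequality, the complement has probability at most $1/128$. It therefore suffices to show that $\mathbb Q\{\|\tilde S-S(\sigma)\|\ge R/4\}\ge1/64$.

**Unsampled signs.** Under $\mathbb Q$, each decoration in the cell can be generated as follows. With probability $1-\rho$, it is $0_{\mathcal K}$. Otherwise, draw a uniform index $l\in[m]$. Then return $x_l$ with probability $(1+\eta\beta\sigma_l)/2$, and $0_{\mathcal K}$ with the remaining probability. Here $\beta\in[0,1]$ is the product of the two bump values for that pair.

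Let $U$ be the set of indices never drawn, and put $S_U=\sum_{l\in U}\sigma_l(\delta_{x_l}-\delta_0)$. The set $U$ is independent of $\sigma$. All indices have the same probability of lying in $U$. By Lemma A.2(b), this probability is at least $1-4\rho n^2/(k^2m)\ge1/2$. Jensen's inequality and Khinchin–Kahane give

$$\mathbb E\|S_U\|\ge R/2,\qquad\mathbb E\|S_U\|^2\le\mathbb E\|S\|^2\le2R^2.$$

By the Paley–Zygmund inequality, $\mathbb Q\{\|S_U\|\ge R/4\}\ge1/32$.

Condition on $U$, the signs outside $U$, the data and the estimator's randomization. Then $\tilde S-S=w-S_U$, where $w$ is fixed and $S_U$ is symmetric. At least one of $\|w-S_U\|$ and $\|w+S_U\|$ is at least $\|S_U\|$. Hence $\mathbb Q\{\|\tilde S-S\|\ge R/4\}\ge1/64$, which proves (3).

**Choice of $k$.** Averaging (3) over $e$ shows that, for each $k\le n$, the minimax risk is at least a constant times

$$\rho\eta R/m\gtrsim\rho\min\{k^{-\alpha},\kappa(\rho n^2/k^2)\}. \tag{4}$$

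Take the smallest $k$ with $k^{-\alpha}\le2\kappa(\rho n^2/k^2)$. It is at most $n$, because $\kappa(\rho)\ge1/2$. The minimum in (4) is then at least $k^{-\alpha}/2$. If $k=1$, then $\psi_n\le2$. If $k>1$, minimality gives $\psi_n\le\frac32(k-1)^{-\alpha}\le3k^{-\alpha}$. In both cases the risk is $\gtrsim\rho\psi_n$. ∎

### A.4 Lower Bound: The Clustering Term

Gao et al. [13] obtain a clustering term by applying Fano's lemma to the labels. We need a version for uniform latent variables and our loss, and a single graphon suffices for it.

Put $D=n\rho$, $c_0=\min(1,M)/32$ and $\eta=c_0\sqrt{\log(D)/D}$. Let $k$ be the power of two in $[4D^{1/4},8D^{1/4})$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $k$, whose distinct rows differ in exactly $k/2$ entries. Choose $x_*$ with $d(x_*,0_{\mathcal K})\ge1/2$, and set

$$W=(1-w)\delta_0+w\delta_{x_*},\qquad w(x,y)=\frac12+\eta\sum_{a,b}\chi_a^k(x)\chi_b^k(y)H_{ab}.$$

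Then $w\in[1/4,3/4]$. Since $\log D\le\sqrt D$, we have $4\eta k\le32c_0\le M$. So $W\in\mathcal H(\alpha,M)$ by Lemma A.2(a).

Fix a node $i$. For $a\ne a'$, count the nodes $j\ne i$ lying in the core of a block $b$ with $H_{ab}\ne H_{a'b}$. This count is binomial with parameters $n-1$ and $1/4$. By Hoeffding's inequality, all the counts are at least $(n-1)/8$ with probability at least $1-64\sqrt n\exp(-(n-1)/32)$. This exceeds $1/2$ when $n\ge n_1$, an absolute constant.

Condition on such values of $(\xi_j)_{j\ne i}$. Condition also on $\xi_i$ lying in a core, an event of probability $1/2$. The block of $\xi_i$ is uniform on $[k]$ and determines the row $(\theta_{ij})_{j\ne i}$. Any two of the $k$ possible rows are at summed Wasserstein distance at least $\rho\eta(n-1)/8$.

The divergence between Bernoulli laws with means $s$ and $s'$ is at most $(s-s')^2/(s'(1-s'))$. The $k$ laws of the data differ only in row $i$, so their pairwise divergences are at most

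$$64n\rho\eta^2=64c_0^2\log D\le\tfrac14\log k.$$

Fano's lemma gives $\mathbb E\sum_{j\ne i}\mathcal W_1(\tilde\theta_{ij},\theta_{ij})\gtrsim n\rho\eta$. Summing over $i$ gives risk $\gtrsim\rho\eta$.

For $n<n_1$, we have $\psi_n\ge\kappa(n_1^2)\gtrsim1$, so the same bound follows from Section A.3. The two lower bounds together complete the proof of Theorem 3.2. ∎

## Appendix B. The Oracle Inequality

We prove Theorem 3.1. Consider the estimates on $E_2$, and write $D(q,q')=\sum_{e\in E_2}\|q_e-q'_e\|$.

**Step 1: the fixed labelling.** Let $Y_e=A_e$ on $E_1$ and $Y_e=0_{\mathcal K}$ on $E_2$. With the random split included, the $Y_e$ are independent, with laws $(\theta_e+\delta_0)/2$. Therefore

$$G:=\sum_{e\in E}\|q^z_e-\bar\theta^z_e\|=2\sum_c\Big\|\sum_{e\in c}(\delta_{Y_e}-\mathbb E\delta_{Y_e})\Big\|.$$

Let $T_c$ count the pairs in $c$ with $Y_e\ne0_{\mathcal K}$. Symmetrization and $\|\delta_0\|=0$ give $\mathbb EG\le4\sum_c\mathbb ER(T_c)$.

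Put $t=\rho n^2/k^2$ and $m=\lceil t\rceil$. If $t\ge1$, then $k^2\le2\rho n^2/m$, and Lemma A.1 gives

$$\sum_c\mathbb ER(T_c)\le(k^2+\rho N/m)R(m)\lesssim\rho n^2\kappa(t).$$

If $t<1$, the sum is at most $\rho N\le\rho n^2\kappa(t)$.

Replacing $Y_e$ by $0_{\mathcal K}$ changes $G$ by at most $2\cdot\mathbf 1\{Y_e\ne0_{\mathcal K}\}$. The Doob martingale of $G$ thus has increments bounded by $4$ and conditional variances bounded by $4\rho$. By Bernstein's inequality for martingales [12], with probability at least $1-\exp(-u)$,

$$G\lesssim\rho n^2\kappa(t)+\sqrt{\rho Nu}+u. \tag{5}$$

**Step 2: the tests.** Let $V=\mathbb ET\le\rho N$. By Chernoff's bounds, with probability at least $1-2\exp(-u)$,

$$V\le2T+8u,\qquad T\le2V+u. \tag{6}$$

For every $z'$, we have $\Gamma(z,z')\le D(q^z,\theta)+Z_{z'}$, where

$$Z_{z'}=\sum_{e\in E_2}\Big\{\int\varphi_e^{z,z'}d\theta_e-\varphi_e^{z,z'}(A_e)\Big\}.$$

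Given the split and the data on $E_1$, the summands are independent, centred and bounded by $1$. Their total variance is at most $V$. Put $x_{z'}=\lambda_{z'}+u$. Bernstein's inequality and a union bound show that, with probability at least $1-\exp(-u)$,

$$Z_{z'}\le\sqrt{2Vx_{z'}}+x_{z'}\quad\text{for all }z'.$$

On (6), the right side is at most $p(x_{z'})+2u\le p(\lambda_{z'})+p(u)+2u$. Hence

$$\operatorname{crit}(z)\le D(q^z,\theta)+p(\lambda_z)+p(u)+2u. \tag{7}$$

**Step 3: selection.** Antisymmetry of the test functions gives

$$D(q^{\hat z},q^z)=\Gamma(\hat z,z)+\Gamma(z,\hat z)\le\operatorname{crit}(\hat z)+\operatorname{crit}(z)\le2\operatorname{crit}(z).$$

The penalties cancel in the first inequality. Projection onto $\mathcal P(\mathcal K)$ at most doubles the distance to $\theta_e$. By (7),

$$D(\hat\theta,\theta)\le6D(q^z,\theta)+4p(\lambda_z)+4p(u)+8u.$$

Here $D(q^z,\theta)\le G+N\ell(\bar\theta^z,\theta)$, and $G$ is bounded by (5). By (6), $p(\lambda_z)+p(u)+u\lesssim n^2(\sqrt{\rho v}+v)$.

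The same argument applies on $E_1$, with the same event (6). Adding the two bounds and dividing by $N\ge n^2/4$ proves the inequality. The total failure probability is at most $6\exp(-u)$. ∎

## Appendix C. Proof of the Main Theorem: Density Loss

Put $\Lambda=2(1+B)$. Under Assumption 2, $0\le f_{x,y}\le1+B$. A difference of two such densities is therefore $\Lambda$-Lipschitz and bounded by $\Lambda$.

### C.1 Approximation by a Finite Family

**Lemma C.1.** *Let $g=f_{x,y}-f_{x',y'}$. Then*

$$\|g\|_2^2\le2\sqrt\Lambda\,\|g\|_1^{3/2},\qquad\|g\|_2^2\le33\Lambda\,\mathcal W_1\big(W(x,y),W(x',y')\big).$$

*Proof.* Suppose that $h$ is $\lambda$-Lipschitz on $[0,1]$ and $0<\|h\|_\infty\le\lambda$. Next to a maximizer of $|h|$ there is an interval $I$ of length $\|h\|_\infty/(2\lambda)$ on which $h$ has constant sign and $|h|\ge\|h\|_\infty/2$. Thus

$$\Big|\int_Ih\Big|\ge\frac{\|h\|_\infty^2}{4\lambda}. \tag{8}$$

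We may assume $a:=\|g\|_\infty>0$. Applying (8) to $g$ gives $a^2\le4\Lambda\|g\|_1$. With $\|g\|_2^2\le a\|g\|_1$, this proves the first claim.

Let $G(t)=\int_t^1g$ and $b=\|G\|_\infty\le a$. The Wasserstein distance equals $\|G\|_1$. Applying (8) to $g$ and to $G$ gives $a^2\le8\Lambda b$ and $b^2\le4a\|G\|_1$. Multiplying these yields $ab\le32\Lambda\|G\|_1$. Integration by parts now gives

$$\|g\|_2^2=G(0)g(0)+\int_0^1Gg'\le33\Lambda\|G\|_1.\qquad∎$$

**Lemma C.2.** *For either class and all small $\epsilon>0$, there are an integer $K\lesssim\epsilon^{-2/\alpha}$ and a finite family $\mathcal G$ of $K\times K$ arrays of functions $[0,1]\to[0,\Lambda]$ with the following properties. Every $f$ in the class has some $g\in\mathcal G$ with*

$$\sup_{x,y\in(0,1]}\|f_{x,y}-g_{\lceil Kx\rceil\lceil Ky\rceil}\|_2\lesssim\epsilon.$$

*Moreover, $\log|\mathcal G|\lesssim H(\epsilon)$, where*

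$$H(\epsilon)=\begin{cases}\epsilon^{-1-4/\alpha}&\text{for }\mathcal D_{\mathcal W},\\ \epsilon^{-1-2/\alpha}&\text{for }\mathcal D_{\rm TV},\ \alpha>2/3,\\ \epsilon^{-4}\log^4(1/\epsilon)&\text{for }\mathcal D_{\rm TV},\ \alpha=2/3,\\ \epsilon^{-8/(3\alpha)}\log(1/\epsilon)&\text{for }\mathcal D_{\rm TV},\ \alpha<2/3.\end{cases}$$

*Proof.* Clipping to $[0,\Lambda]$ can only reduce errors, so we ignore the range constraint. By [16], the $\Lambda$-Lipschitz functions bounded by $\Lambda$ have a uniform $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|\lesssim1/\epsilon$.

For $\mathcal D_{\mathcal W}$, take $K=\lceil\epsilon^{-2/\alpha}\rceil$. By Lemma C.1, $f$ varies by $O(\epsilon)$ in $L_2$ on each grid square. Thus $\mathcal G=\mathcal N^{K\times K}$ suffices.

For $\mathcal D_{\rm TV}$, put $d_j=2^{-j\alpha}$. Let $j_0$ and $j_1$ be the first indices with $d_j\le\epsilon$ and $d_j\le\epsilon^{4/3}$, respectively, and take $K=2^{j_1}$. Let $f^j_{x,y}$ be the density at the centre of the dyadic square of side $2^{-j}$ containing $(x,y)$. Lemma C.1 gives $\|f_{x,y}-f^{j_1}_{x,y}\|_2\lesssim\epsilon$.

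Approximate $f^{j_0}$ on each square by an element of $\mathcal N$. This contributes $O(\epsilon^{-1-2/\alpha})=O(H(\epsilon))$ to $\log|\mathcal G|$. It remains to approximate the increments $f^j-f^{j-1}$ for $j_0<j\le j_1$. On each square of level $j$, the increment is a $\Lambda$-Lipschitz function with $L_1$ norm at most $Md_j$.

*Quantization.* Choose weights $w_j\in(0,1]$ with $\sum_jw_j\le2$. Put $\tau_j=w_j\epsilon^2/d_j\le1$ and $L_j=\lceil1/\tau_j\rceil$. Average the increment on each of $L_j$ equal bins, and round the averages towards zero to multiples of $\tau_j$.

At a fixed $(x,y)$, the residual $e_j$ satisfies $\|e_j\|_\infty\le(\Lambda+1)\tau_j$ and $\|e_j\|_1\le2Md_j$. Since $d_j$ decreases geometrically,

$$\Big\|\sum_je_j\Big\|_2^2\le2\sum_{j\le j'}\|e_j\|_\infty\|e_{j'}\|_1\lesssim\sum_j\tau_jd_j\le2\epsilon^2.$$

*Counting.* A rounded increment is described by a vector in $\mathbb Z^{L_j}$ of $\ell_1$ norm at most $s_j=Md_jL_j/\tau_j$. The number of such vectors is at most

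$$2^{\lfloor s_j\rfloor}\binom{L_j+\lfloor s_j\rfloor}{\lfloor s_j\rfloor}\le\{6(1+L_j/s_j)\}^{s_j}.$$

Here $s_j\lesssim d_j^3w_j^{-2}\epsilon^{-4}$ and $L_j/s_j\le\epsilon^2/(Md_j^2)\lesssim4^{j-j_0}$. There are $d_j^{-2/\alpha}$ squares at level $j$. The increments therefore contribute to $\log|\mathcal G|$ at most a constant times

$$\epsilon^{-4}\sum_{j_0<j\le j_1}d_j^{3-2/\alpha}\,w_j^{-2}\,(j-j_0). \tag{9}$$

- If $\alpha>2/3$, take $w_j=(j-j_0)^{-2}$. Then (9) is $O(\epsilon^{-4}d_{j_0}^{3-2/\alpha})$.
- If $\alpha=2/3$, take $w_j=1/(j_1-j_0)$. Then (9) is $O(\epsilon^{-4}(j_1-j_0)^4)$.
- If $\alpha<2/3$, take $w_j=(j_1+1-j)^{-2}$. Then (9) is $O(\epsilon^{-4}d_{j_1}^{3-2/\alpha}(j_1-j_0))$.

Since $d_{j_0}\asymp\epsilon$, $d_{j_1}\asymp\epsilon^{4/3}$ and $j_1-j_0\asymp\log(1/\epsilon)$, each bound is $O(H(\epsilon))$. ∎

### C.2 Upper Bounds in Theorem 4.1

Condition on $\xi$. Let $\mathcal C$ be the set of arrays $(g_e)_{e\in E}$ generated by $\mathcal G\times[K]^n$. Let $\gamma(g)$ be the criterion (2), and put $D_g=\sum_e\|g_e-f_e\|_2^2$.

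The difference $\gamma(g)-\gamma(f)$ is a sum of independent terms. It has mean $D_g$ and variance at most $4\Lambda D_g$, and its centred summands are bounded by $4\Lambda$. By Bernstein's inequality and a union bound, with probability at least $1-2\exp(-u)$,

$$|\gamma(g)-\gamma(f)-D_g|\le\tfrac12D_g+C(\log|\mathcal C|+u)\quad\text{for all }g\in\mathcal C.$$

On this event, $D_{\hat f}\le3\min_gD_g+4C(\log|\mathcal C|+u)$. Lemma C.2 gives

$$\ell_2(\hat f,f)\lesssim\epsilon^2+\frac{H(\epsilon)+n\log K+u}{n^2}.$$

For $\epsilon^2=r_n$, substitution shows that $H(\epsilon)\asymp n^2r_n$ in all four cases. Also $\log K\lesssim\log n\lesssim nr_n$. Taking $u=sn$ gives $\mathbb P\{\ell_2(\hat f,f)>Csr_n\}\le2\exp(-sn)$ for $s\ge1$. Both upper bounds follow. ∎

### C.3 Lower Bounds in Theorem 4.1

Put $\beta=3$ for $\mathcal D_{\mathcal W}$ and $\beta=2$ for $\mathcal D_{\rm TV}$.

**Lemma C.3.** *Let $\mathcal J\subset[n]$ be a singleton or, if $\alpha<1$, a set of powers of two. For $k\in\mathcal J$, let $h_k>0$ and integers $m_k\ge1$, $q_k\ge4$ satisfy*

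$$\sum_km_kq_kh_k\le1,\qquad m_kh_k^\beta\le C_0k^{-\alpha},\qquad\frac{n^2h_k^3}{k^2}\le C_0\log q_k. \tag{10}$$

*Then the minimax risk is at least $c\sum_km_kh_k^3$, where $c=c(C_0,\alpha,M,B)>0$.*

*Proof.* Choose disjoint open intervals $I(k,r,l)\subset[0,1]$ of length $h_k$, for $k\in\mathcal J$, $r\le m_k$ and $l\le q_k$. For an interval $I$ of length $h$, let

$$s_I(t)=h\sin\big(2\pi(t-\inf I)/h\big)\mathbf 1_I(t).$$

This function is $2\pi$-Lipschitz and has integral zero. It satisfies $\|s_I\|_2^2=h^3/2$ and $\|s_I\|_1\le h^2$, and its primitive has $L_1$ norm at most $h^3$.

Draw independent uniform symbols $\omega_{kabr}=\omega_{kbar}\in[q_k]$ for $a\le b$, and set

$$f_{x,y}=1+c_1\sum_{k\in\mathcal J}\sum_{a,b\le k}\chi_a^k(x)\chi_b^k(y)\sum_{r\le m_k}s_{I(k,r,\omega_{kabr})}.$$

For small $c_1$, this is a $B$-Lipschitz probability density bounded below by $1/2$. By Lemma A.2(a) and (10), its increment in the metric defining the class is at most

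$$c_1C_0\sum_{k\in\mathcal J}k^{-\alpha}\min(2,4k\Delta)\lesssim c_1C_0\Delta^\alpha.$$

When there are several resolutions, the last step sums two geometric series, split at $k=1/\Delta$. For small $c_1$, the prior is therefore supported on the class.

Fix a pair $\{i,j\}$, a resolution $k$ and an index $r\le m_k$. With probability $1/4$, the points $\xi_i,\xi_j$ lie in cores of blocks $a,b$ at resolution $k$. Condition on such values and on all symbols other than $\omega_{kabr}$.

On $J_{kr}=\bigcup_lI(k,r,l)$, the $q_k$ possible restrictions of $f_{\xi_i,\xi_j}$ are pairwise at squared $L_2$ distance $c_1^2h_k^3$. Changing the symbol affects only the pairs in one cell. Each of them contributes a Kullback–Leibler divergence of at most $2c_1^2h_k^3$, by the $\chi^2$ bound. By Lemma A.2(b), the laws of $(\xi,A)$ have pairwise divergences at most

$$8c_1^2n^2h_k^3/k^2\le\tfrac14\log q_k,$$

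provided $c_1$ is small. Fano's lemma shows that the expected squared error on $J_{kr}$ is at least $ch_k^3$. Sum over the disjoint sets $J_{kr}$ and average over the pairs. ∎

It remains to choose the parameters. Take $n$ large. In the first three cases $\mathcal J=\{k\}$, and we drop the subscripts.

**The class $\mathcal D_{\mathcal W}$.** Take

$$k=\lceil n^{4/(3\alpha+4)}\rceil,\qquad m=\lceil n^{2\alpha/(3\alpha+4)}\rceil,\qquad q=4,\qquad h=\frac1{4m}.$$

Then $mh^3\asymp k^{-\alpha}$ and $n^2h^3/k^2\asymp1$, so (10) holds. The lower bound is $mh^3\asymp r_n$.

**The class $\mathcal D_{\rm TV}$, $\alpha>2/3$.** Take

$$k=\lceil n^{2/(3\alpha+2)}\rceil,\qquad m=\lceil n^{2\alpha/(3\alpha+2)}\rceil,\qquad q=4,\qquad h=\frac1{4m}.$$

Then $mh^2\asymp k^{-\alpha}$ and $n^2h^3/k^2\asymp1$, so (10) holds. Again $mh^3\asymp r_n$.

**The class $\mathcal D_{\rm TV}$, $\alpha<2/3$.** Take

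$$h=(\log(n)/n^2)^{\alpha/(3\alpha+4)},\qquad k=\lceil h^{-2/\alpha}\rceil,\qquad m=1,\qquad q=\lfloor1/h\rfloor.$$

Then $k\le n$, $h^2\asymp k^{-\alpha}$ and $n^2h^3/k^2\le\log n\lesssim\log q$, so (10) holds. The lower bound is $h^3=r_n$.

**The class $\mathcal D_{\rm TV}$, $\alpha=2/3$.** Let $\mathcal J$ consist of the powers of two in $[n^{11/20},n^{3/5}]$, so that $|\mathcal J|\asymp\log n$. Take

$$h_k=(k^2\log(n)/n^2)^{1/3},\qquad m_k=\lfloor k^{-2/3}h_k^{-2}\rfloor,\qquad q_k=\lfloor n^{1/30}\rfloor.$$

We have $k^{-2/3}h_k^{-2}\ge n^{2/15}(\log n)^{-2/3}\ge1$, so $m_k\ge1$. Also $m_kh_k\le k^{-4/3}n^{2/3}\le n^{-1/15}$, which gives the first condition in (10). The other two conditions hold by construction. Finally,

$$\sum_{k\in\mathcal J}m_kh_k^3\ge\tfrac12|\mathcal J|\,(\log(n)/n^2)^{1/3}\asymp n^{-2/3}(\log n)^{4/3}.$$

This completes the proof of Theorem 4.1. ∎
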